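# The Self-Directed Dimension of Sparse Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner chooses the order in which it labels a finite set of points. Devulapalli and Hanneke showed that axis-aligned rectangles in $\mathbb R^d$ cost such a learner exactly $2d$ mistakes, which is also their VC dimension. We ask how far this bound improves when the target has only $r$ faces, so that the VC dimension drops to $O(r\log d)$.

We show that the mistake-bound is exponential in $r$. It is always $O(2^r r\log d)$, and it is $\Omega(2^r/\sqrt r)$ once $d\ge r^22^r$. When $r/\log d\to\infty$ it equals $(2-o(1))d$, so sparsity does not even improve the leading constant. We then replace the conjunction that defines a rectangle by an arbitrary fixed non-constant Boolean function of decision stumps. The mistake-bound is $\Theta(\log d)$ for conjunctions and disjunctions, $\Theta(d)$ for all other decision lists, and infinite for every other function.

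## 1 Introduction

Suppose that you must sort a shelf of laboratory samples into those that pass a test and those that fail. Each sample has $d$ measurements, and it passes exactly when $r$ particular measurements respect certain unknown limits. You may take the samples in any order, guessing each verdict before you are told it. If you know which measurements are limited, and from which side, then $r$ wrong guesses suffice: for each limit, work inward from the most extreme sample. What if you do not know which measurements matter? Is the price a factor of $\log d$, as it usually is for irrelevant features? Or must you pay for every measurement?

These are questions about *self-directed learning* (Goldman and Sloan, 1994). Devulapalli and Hanneke (2024) studied its optimal mistake-bound $M_{sd}(H)$ over all finite point sets and characterized it by a dimension, $SDdim(H)$. They computed it to be $1$ for thresholds, $2k$ for unions of $k$ intervals, and $2d$ for rectangles in $\mathbb R^d$. In all three cases it equals the VC dimension.

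In this paper we determine how far these computations extend. Let $B_{d,r}$ be the class of axis-aligned rectangles in $\mathbb R^d$, possibly unbounded, with at most $r$ faces. Section 2 gives the definitions, and Section 3 describes the adversary behind our lower bounds. Section 4 proves the main result. All logarithms are to base $2$.

**Theorem 1.** *Let $3\le r\le 2d$. Then*

$$
\begin{aligned}
\text{(a)}\quad & M_{sd}(B_{d,r})\le 6\cdot 2^r\left(1+\log\binom{2d}{r}\right),\\
\text{(b)}\quad & M_{sd}(B_{d,r})\ge \min\left\{\binom{r-1}{\lfloor (r-1)/2\rfloor},\ \left\lfloor \frac d{r^2}\right\rfloor\right\}-1,\\
\text{(c)}\quad & M_{sd}(B_{d,r})\ge 2d\left(1-\frac{32\lceil\log(d+1)\rceil}{r}\right).
\end{aligned}
$$

Section 5 derives learnability gaps and treats other Boolean functions. In summary, our contributions are the following.

- Not knowing which coordinates are relevant raises the cost of $r$ faces from $r$ to roughly $2^r$. For $r=\lfloor\alpha\log d\rfloor$, the mistake-bound is $d^{\min\{\alpha,1\}+o(1)}$.
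- For each $\varepsilon>0$, a class of rectangles with VC dimension $O_\varepsilon(\log^2 d)$ already requires $(2-\varepsilon)d$ mistakes.
- For fixed $r$, we give an algorithm that makes $O(\log d)$ mistakes, however many points there are.
- We classify all Boolean functions of decision stumps by their mistake-bounds. In particular, unions of $k$ rectangles in $\mathbb R^d$ have finite $SDdim$ only in the two cases computed by Devulapalli and Hanneke, $k=1$ and $d=1$.

## 2 Formal Setup

### 2.1 Basic Definitions

Let $H$ be a class of functions $\mathcal X\to\{0,1\}$ and let $S\subseteq\mathcal X$ be finite. The learner knows $H$ and $S$. It repeatedly selects an unlabelled point of $S$, predicts its label, and receives the label assigned by an unknown target in $H$. This continues until all of $S$ is labelled. We write $M_{sd}(H,S)$ for the least worst-case number of mistakes of a deterministic learner, and $M_{sd}(H)=\sup_S M_{sd}(H,S)$.

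Devulapalli and Hanneke (2024, Theorem 1) prove that $M_{sd}(H)=SDdim(H)$, so all our bounds are also bounds on $SDdim$. Taking $S$ to be a shattered set gives $M_{sd}(H)\ge VC(H)$.

A *signed coordinate* of $\mathbb R^d$ is a pair $f=(i,\pm)$, and we write $x_f=\pm x_i$. A *stump* is a function $x\mapsto\mathbf 1[x_f\le\theta]$. Formally, $B_{d,r}$ is the class of conjunctions of at most $r$ stumps. On a finite set each such conjunction agrees with a bounded rectangle, so $M_{sd}(B_{d,r})\le 2d$. The class has at most $(2d(n+1))^r$ restrictions to $n$ points, so $VC(B_{d,r})=O(r\log d)$ for $d\ge2$ and $r\le 2d$.

We write $[n]=\{1,\dots,n\}$. The *rank* of an element of a finite linear order is its position, starting from $1$. For a word $w$, we write $w_{\le t}$ and $w_{<t}$ for its prefixes of lengths $t$ and $t-1$. For distinct words $v,w$ of equal length, $\Delta(v,w)$ is the first position at which they differ.

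### 2.2 Relation to Previous Literature

Goldman and Sloan (1994) showed that two mistakes suffice for rectangles when $S$ is a full grid. The bound $2d$ for arbitrary $S$ is due to Devulapalli and Hanneke (2024). For Boolean features, Winnow learns conjunctions of $r$ literals with $O(r\log d)$ mistakes in any order (Littlestone, 1988). For real features, the halving algorithm makes $O(r\log(d|S|))$ mistakes. One might expect self-direction simply to remove the dependence on $|S|$, as it does for thresholds and rectangles. Theorem 1 shows that removing it has an exponential price in $r$.

Gaps between the self-directed mistake-bound and the VC dimension go back to Ben-David, Eiron and Kushilevitz (1995). Ben-David and Eiron (1998) and Kuhlmann (1999) obtained such gaps for specially constructed intersection-closed classes, and Devale, Phillips and Ramaswami (2026) recently adapted Kuhlmann's construction. Diakonikolas et al. (2023) studied halfspaces on random point sets, and the task of labelling most of an arbitrary set. To our knowledge, the VC dimension and $2d$ were the only bounds known for $M_{sd}(B_{d,r})$.

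Two ingredients of our proofs are borrowed. Lemma 3 abstracts the recursive argument of Ben-David, Eiron and Kushilevitz. From voting theory we use Condorcet's rotated orders, the top cycle of a preference relation, and the cycles that exist when no voter has a veto (Nakamura, 1979).

## 3 Layered Classes

All our lower-bound constructions have the following form.

**Definition 2.** A *layered class of depth $m$* over a finite alphabet $\Sigma$ consists of a finite set $X$, a surjective *address* map $x\mapsto\bar x\in\Sigma^m$, and concepts $h_w:X\to\{0,1\}$ for $w\in\Sigma^m$, with two properties.

- **(L1)** If $w\ne\bar x$ and $t=\Delta(\bar x,w)$, then $h_w(x)$ is determined by $x$ and $w_{\le t}$.
- **(L2)** For all $x\in X$, $t\in[m]$ and $y\in\{0,1\}$, some $w$ has $\Delta(\bar x,w)=t$ and $h_w(x)=y$.

A class $H$ *contains* the layered class if there is a map $\varphi:X\to\mathcal X$ such that every $h_w$ equals $h\circ\varphi$ for some $h\in H$.

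**Lemma 3.** *If $H$ contains a layered class of depth $m$, then $M_{sd}(H)\ge m$.*

*Proof.* A learner on $\varphi(X)$ gives a learner on $X$ with no more mistakes, because points with the same image have the same label. It therefore suffices to force $m$ mistakes on $X$.

The adversary keeps a word $u$, initially empty, and maintains two invariants. No labelled point has an address extending $u$, and every $h_w$ with $w$ extending $u$ agrees with all answers so far. Suppose that $|u|=t<m$ and the learner selects $x$.

If $\bar x$ does not extend $u$, then by (L1) all $h_w$ with $w$ extending $u$ agree on $x$. The adversary returns their common label.

If $\bar x$ extends $u$, then (L2) gives a word $w$ with $\Delta(\bar x,w)=t+1$ for which $h_w(x)$ differs from the prediction. The adversary returns $h_w(x)$ and replaces $u$ by its extension $w_{\le t+1}$. The first invariant persists because $\bar x$ does not extend the new word, and the second persists by (L1).

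Since the address map is surjective, an unlabelled point remains whenever $|u|<m$. Thus $u$ reaches length $m$, at the cost of $m$ mistakes. After that the adversary follows $h_u$. ∎

**Example 1: a cycle with a hidden cut.** Let $k\ge3$, $\Sigma=\mathbb Z_k$ and $X=\Sigma^{k-1}$, with each point its own address. Put $h_w(w)=1$. For $v\neq w$, put $h_w(v)=1$ exactly when $w_t=v_t+1$ at $t=\Delta(v,w)$. This is a layered class of depth $k-1$.

For $i\in\mathbb Z_k$, let $\pi_i(j)=(j-i)\bmod k\in\{0,\dots,k-1\}$. Order $\mathbb Z_k$ in three ways, by the keys
$$\pi_i,\qquad \big(-\lfloor \pi_i/2\rfloor,\ \pi_i\big),\qquad \big(-\lfloor(\pi_i+1)/2\rfloor,\ \pi_i\big).$$
Here and below, tuples are compared lexicographically. Then $\pi_i(j')=\pi_i(j)+1$ if and only if $j$ precedes $j'$ in the first order and in at least one of the other two. Extend all $3k$ orders lexicographically to $X$, and use the ranks as coordinates in $\mathbb R^{3k}$.

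A word $w$ has $k-1$ letters, so it omits some $i$. For this $i$ we have $\pi_i(w_t)\ge1$ for all $t$, and hence $w_t=v_t+1$ if and only if $\pi_i(w_t)=\pi_i(v_t)+1$. Therefore
$$h_w=\psi_1\wedge(\psi_2\vee\psi_3),$$
where the stump $\psi_n$ tests whether the rank of $v$ is at most that of $w$ in the $n$th order for $i$.

The adversary uses the whole cycle, while each target needs only the coordinates that cut the cycle at one place. The difficulty in Theorem 1 is to achieve this without the disjunction.

## 4 Main Results

The three parts of Theorem 1 follow from Lemmas 4, 5 and 6.

### 4.1 An Algorithm for Sparse Rectangles

Let $R$ range over the sets of $r$ signed coordinates. For a point $y$ and a set of points $Q$, write $y\le_R Q$ if for every $f\in R$ some $z\in Q$ has $y_f\le z_f$.

Let $P$ be the set of points that have received label $1$ so far. Call $R$ *alive* if no point $y$ that has received label $0$ satisfies $y\le_R P$. A set that dies stays dead. A set containing the signed coordinates of the target is always alive.

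**Algorithm 1.** Set $K=\binom{2d}r$. While unlabelled points remain, play the following round.

1. If at most $K/2$ sets are alive, reset $K$ to their number. This begins a new *phase*.
2. Form a digraph on the unlabelled points. It has an arc $x\to y$ when $y\le_R P\cup\{x\}$ for at least $K/2^{r+2}$ alive sets $R$.
3. Choose a strongly connected component $C$ that no arc enters from outside. Select any $x\in C$ and predict $0$.
4. If the label is $1$, select the other points of $C$ in breadth-first order from $x$, predicting $1$. Stop at the first mistake or when $C$ is exhausted.

**Lemma 4.** *For $1\le r\le 2d$, Algorithm 1 makes at most $6\cdot2^r\big(1+\log\binom{2d}r\big)$ mistakes on $B_{d,r}$.*

*Proof.* There are at most $1+\log\binom{2d}r$ phases. Fix one of them. A round in which $x$ has label $0$ costs nothing. Call any other round *complete* if step 4 makes no mistake, and *interrupted* otherwise. These rounds cost one and two mistakes, respectively.

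An interrupted round ends at a negative point $y$ whose parent $x'$ in the search is positive. The sets that witness the arc $x'\to y$ all die, and there are at least $K/2^{r+2}$ of them. Hence the phase has at most $2^{r+1}$ interrupted rounds.

Suppose that it has $N\ge1$ complete rounds. Let $x_i$ be the first point of the $i$th one, and let $P_i$ be the value of $P$ just before it. Let $\mathcal R$ be the family of sets alive at the start of the $N$th one, so that $|\mathcal R|>K/2$. For $R\in\mathcal R$, record the coordinates in which $x_i$ sets a new maximum:
$$A_i(R)=\{f\in R:\ (x_i)_f>z_f\text{ for all }z\in P_i\}.$$

Suppose that $i<j$ and $A_i(R)=A_j(R)$. Since $x_i\in P_j$, we have $(x_i)_f<(x_j)_f$ for every $f\in A_i(R)$. Consequently $x_i\le_R P_i\cup\{x_j\}$.

On the other hand, $x_j$ was still unlabelled after the $i$th complete round, so it lay outside that round's component. There was therefore no arc $x_j\to x_i$ in that round. All members of $\mathcal R$ were alive then, so fewer than $K/2^{r+2}<|\mathcal R|/2^{r+1}$ of them have $A_i(R)=A_j(R)$.

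For fixed $R$, the sets $A_i(R)$ take at most $2^r$ values. By Cauchy–Schwarz, at least $N^2/2^r$ ordered pairs $(i,j)$ have $A_i(R)=A_j(R)$. Averaging over $\mathcal R$ gives
$$\frac{N^2}{2^r}\le N+\frac{N^2}{2^{r+1}},$$
so $N\le2^{r+1}$. The phase costs at most $2\cdot 2^{r+1}+2^{r+1}=6\cdot2^r$ mistakes. ∎

### 4.2 An Exponential Lower Bound

The factor $2^r$ above counts subsets of the faces. To show that it is needed, we give each point a *type*, which specifies the faces that can exclude it. Each layer of the construction uses up at most one type.

**Lemma 5.** *Let $r\ge3$, $q=r-1$, $s=\lfloor q/2\rfloor$ and $1\le m<\binom qs$. If $d\ge r(sm+1)$, then $M_{sd}(B_{d,r})\ge m$.*

*Proof.* Put $k=sm+1$ and $L=qk\ge2q$. We use words of length $sm$ over $\mathbb Z_L$, divided into $m$ consecutive blocks of $s$ letters.

**Colours.** For each word $u$ of length less than $sm$ we define a map $c_u:\mathbb Z_L\to[q]$. A letter $j$ following the prefix $u$ is said to have *colour* $c_u(j)$. The maps are chosen by induction on $|u|$. We take $c_u$ to be any $q$-periodic map onto the set of colours not used by earlier letters in the block of position $|u|+1$.

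The letters in each block of a full word then have $s$ distinct colours. Call this set the block's *palette*. A *type* is any $s$-element subset of $[q]$. Since $c_u$ omits at most $s-1$ colours,

$$\text{for every type } a,\text{ any } q \text{ consecutive residues include some } e \text{ with } c_u(e)\in a. \tag{1}$$

**The layered class.** The points are the pairs $(v,a)$, where $v\in\mathbb Z_L^{sm}$ and $a$ is a type that is not a palette of $v$. The address of $(v,a)$ is $v$, viewed as a word of length $m$ over $\Sigma=\mathbb Z_L^s$. Every address occurs, because $m<\binom qs$.

Put $h_v(v,a)=1$. For $w\ne v$, let $u$ be the longest common prefix of $v$ and $w$ over $\mathbb Z_L$, and let $j$ and $j'$ be their respective next letters. Let $I$ be the cyclic interval $\{j,j+1,\dots,j'-1\}$, and define
$$h_w(v,a)=1\iff c_u(e)\notin a\text{ for all }e\in I.$$
By (1), a positive label implies $|I|<q$.

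Property (L1) is immediate. For (L2), fix $(v,a)$ and a block. Its palette has the same size as $a$ and differs from $a$. Hence some letter $j$ of the block has a colour outside $a$. Changing this letter to $j+1$ gives a word $w$ with $h_w(v,a)=1$. Changing it to $j-1$ gives $|I|=L-1\ge q$, and so $h_w(v,a)=0$.

**Coordinates.** We use $rk\le d$ coordinates $(i,p)$, where $0\le i<k$ and $0\le p\le q$. Any further coordinates are set to zero. Define
$$\pi_i(j)=(j-qi)\bmod L,\qquad N_{u,i,p}(j)=\big|\{e:\ \pi_i(e)<\pi_i(j),\ c_u(e)=p\}\big|.$$
In particular, $N_{u,i,0}=0$.

For each $(i,p)$, order the full words as follows. If two words first differ after the prefix $u$, compare their next letters by the key
$$j\mapsto\big(-N_{u,i,p}(j),\ \pi_i(j)\big).$$
This is the left-to-right order on the leaves of an ordered tree, so it is linear. Let $\rho_{i,p}$ be its rank function. Coordinate $(i,p)$ of $\varphi(v,a)$ is $\rho_{i,p}(v)$ if $p\in a\cup\{0\}$, and is $0$ otherwise.

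**Rectangles.** Fix $w$. The $k$ sets $\{j:\pi_i(j)<q\}$ are disjoint, and $w$ has $k-1$ letters. Choose $i$ such that every letter $j'$ of $w$ has $\pi_i(j')\ge q$. We claim that $h_w$ is given by the $r$ inequalities
$$x_{(i,p)}\le\rho_{i,p}(w),\qquad p=0,\dots,q. \tag{2}$$

They all hold at $\varphi(v,a)$ when $v=w$. Suppose that $v\ne w$, with $u,j,j',I$ as above. The inequalities with $p\notin a\cup\{0\}$ hold automatically. The inequality with $p=0$ says that $\pi_i(j)<\pi_i(j')$.

When that inequality holds, $N_{u,i,p}(j')-N_{u,i,p}(j)$ is the number of $e\in I$ with $c_u(e)=p$. The inequality for $p\in a$ then holds exactly when this number is zero. Thus (2) is equivalent to
$$\pi_i(j)<\pi_i(j')\quad\text{and}\quad h_w(v,a)=1.$$

The second condition implies the first. Indeed, it gives $|I|<q\le\pi_i(j')$, and so $\pi_i(j)=\pi_i(j')-|I|$. This proves the claim, and Lemma 3 completes the proof. ∎

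### 4.3 Reaching $2d$

The preceding construction spends order $r^2$ coordinates on each mistake. The next one spends a single coordinate. It cuts every coordinate at a different place, and replaces a coordinate from a reserve whenever the target comes near its cut.

**Lemma 6.** *Let $d,s,b$ be positive integers with $2^s>d$ and $m:=d-4s(b+1)\ge1$. There are a layered class of depth $m$ and a map $\varphi:X\to(0,\infty)^d$ under which every $h_w$ is a conjunction of at most $4s+m/b$ inequalities $x_f\le\theta_f$, each on an unsigned coordinate $f$ and with $\theta_f>0$.*

*Proof.* Put $L=2sd$ and $\Sigma=\mathbb Z_L^s$, and fix any linear order $<$ on $\Sigma$. A *type* is now a vector $a\in\{0,1\}^s$.

**The layered class.** For $e\in\{0,1\}$ and $j\in\mathbb Z_L$, let
$$\kappa_e(j)=\big\lfloor((j-e)\bmod L)/2\big\rfloor.$$
The fibres of $\kappa_0$ and of $\kappa_1$ form the two perfect matchings of the even cycle $\mathbb Z_L$.

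Call $\sigma,\tau\in\Sigma$ *$a$-close* if $\kappa_{a_i}(\sigma_i)=\kappa_{a_i}(\tau_i)$ for all $i\in[s]$. In that case each $\tau_i-\sigma_i$ has a representative in $\{-1,0,1\}$. Let $D(\sigma,\tau)\in[-s,s]$ be the sum of these representatives. For $\sigma\ne\tau$, put $\ell_a(\sigma,\tau)=1$ if they are $a$-close and
$$D(\sigma,\tau)>0,\qquad\text{or}\qquad D(\sigma,\tau)=0\text{ and }\sigma<\tau. \tag{3}$$
Otherwise put $\ell_a(\sigma,\tau)=0$.

Let $z(\sigma)$ be the type with entries $(\sigma_i+1)\bmod2$. If $a\ne z(\sigma)$, then $a_i\equiv\sigma_i\pmod 2$ for some $i$. Adding $1$ to $\sigma_i$ gives a letter $\tau$ with $\ell_a(\sigma,\tau)=1$. Adding $2$ gives one with $\ell_a(\sigma,\tau)=0$.

The points are the pairs $(v,a)$ with $v\in\Sigma^m$ and $a\notin\{z(v_1),\dots,z(v_m)\}$, and the address of $(v,a)$ is $v$. Every address occurs, because $2^s>m$. Put $h_v(v,a)=1$, and for $w\ne v$ put
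$$h_w(v,a)=\ell_a(v_t,w_t),\qquad t=\Delta(v,w).$$
Property (L1) is immediate, and (L2) follows from the preceding paragraph.

**Cuts.** Number the coordinates $0,\dots,d-1$, and define
$$\lambda(\sigma)=\Big(\sum_i\sigma_i\Big)\bmod L,\qquad \beta(\sigma)=\Big\lfloor\frac{\lambda(\sigma)}{2s}\Big\rfloor,\qquad \pi_f(\sigma)=(\lambda(\sigma)-2sf-s)\bmod L.$$
If $f\ne\beta(\tau)$, then $s\le\pi_f(\tau)\le L-1-s$. Hence, as an identity of integers,
$$\pi_f(\tau)-\pi_f(\sigma)=D(\sigma,\tau)\qquad\text{if }\sigma,\tau\text{ are }a\text{-close and }f\ne\beta(\tau). \tag{4}$$

**Teams.** To each word $u$ over $\Sigma$ with $|u|\le m$ we assign a set $F(u)$ of $d-|u|$ *live* coordinates. It is partitioned into a *reserve* of size $m-|u|$ and $4s$ *teams* of size $b+1$. The teams are denoted $T_{i,e,\epsilon}(u)$, for $i\in[s]$, $e\in\{0,1\}$ and $\epsilon\in\{-1,1\}$.

For the empty word, choose the partition arbitrarily. In passing from $u$ to $u\tau$, one coordinate dies. It is $\beta(\tau)$ if that coordinate is live, and an arbitrary live coordinate otherwise. If it belonged to a team, a member of the reserve takes its place. Nothing else changes. In all cases $\beta(\tau)\notin F(u\tau)$.

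For $|u|<m$ and $f\in F(u)$, let $\rho_{u,f}$ be the rank function of $\Sigma$ under the key
$$\sigma\mapsto\begin{cases}\big(\epsilon\,\kappa_e(\sigma_i),\ \pi_f(\sigma),\ \sigma\big)&\text{if }f\in T_{i,e,\epsilon}(u),\\ \big(0,\ \pi_f(\sigma),\ \sigma\big)&\text{if }f\text{ is in the reserve.}\end{cases}$$

Call $f$ *active for $a$ at $u$* if it lies in the reserve or in some team $T_{i,a_i,\epsilon}(u)$. A coordinate never changes teams or returns to the reserve. Thus a coordinate that is active for $a$ at $u$ is active for $a$ at every prefix of $u$.

*Claim.* Let $\sigma\ne\tau$. Let $R'$ be a set of coordinates that are active for $a$ at $u$. Suppose that $R'$ omits $\beta(\tau)$ and meets each of the $2s$ teams $T_{i,a_i,\epsilon}(u)$. Then
$$\ell_a(\sigma,\tau)=1\iff\rho_{u,f}(\sigma)<\rho_{u,f}(\tau)\text{ for all }f\in R'.$$

To see this, suppose first that $\sigma,\tau$ are not $a$-close. Then $\kappa_{a_i}(\sigma_i)\ne\kappa_{a_i}(\tau_i)$ for some $i$. For one of the two signs $\epsilon$, every member of $T_{i,a_i,\epsilon}(u)$ ranks $\sigma$ above $\tau$, so both sides are false. Suppose instead that they are $a$-close. Then for each $f\in R'$ the first entries of the two keys agree. By (4), $f$ ranks $\sigma$ below $\tau$ exactly when (3) holds. This proves the claim.

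**Coordinates.** For each coordinate $f$, point $(v,a)$ and word $w\in\Sigma^m$, define two sequences of length $m$ by
$$\varphi_f(v,a)_t=\begin{cases}\rho_{v_{<t},f}(v_t)&\text{if }f\text{ is active for }a\text{ at }v_{<t},\\0&\text{otherwise,}\end{cases}$$
$$\theta_f(w)_t=\begin{cases}\rho_{w_{<t},f}(w_t)&\text{if }f\in F(w_{\le t}),\\ \infty&\text{otherwise.}\end{cases}$$
Only finitely many sequences occur. We order them lexicographically and identify each with its rank. This defines $\varphi:X\to(0,\infty)^d$ and positive thresholds $\theta_f(w)$.

**Rectangles.** Fix $w$. We need a set $R$ of coordinates such that
$$R\cap T_{i,e,\epsilon}(w_{<t})\cap F(w_{\le t})\ne\emptyset\qquad\text{for all }i,e,\epsilon\text{ and all }t\in[m]. \tag{5}$$

Suppose that a given team loses $n$ members along $w$. Divide $[m]$ into at most $1+n/b$ intervals, in each of which it loses at most $b$ members. Of its $b+1$ members at the start of an interval, one survives the whole interval. Put that member in $R$. There are $m$ deaths in total, so doing this for every team gives (5) with $|R|\le4s+m/b$.

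We show that $h_w(v,a)=1$ if and only if $\varphi_f(v,a)\le\theta_f(w)$ for all $f\in R$. At every position $t$ with $v_{\le t}=w_{\le t}$, we have $\varphi_f(v,a)_t\le\theta_f(w)_t$. This settles the case $v=w$.

Otherwise let $t=\Delta(v,w)$ and $u=w_{<t}$. Let $R'$ consist of the members of $R\cap F(w_{\le t})$ that are active for $a$ at $u$. There are two cases.

- If $f\in R\setminus R'$, then $\varphi_f(v,a)_t=0$ or $\theta_f(w)_t=\infty$. The point's entry at position $t$ is strictly smaller, so the inequality for $f$ holds.
- If $f\in R'$, then the two sequences agree before position $t$ and differ there. The inequality for $f$ is equivalent to $\rho_{u,f}(v_t)<\rho_{u,f}(w_t)$.

The set $R'$ omits $\beta(w_t)$, and by (5) it meets the required teams. By the claim, all the inequalities hold exactly when $\ell_a(v_t,w_t)=1$. ∎

*Proof of Theorem 1.* Part (a) is Lemma 4.

For (b), let $m$ be the stated lower bound, and assume that $m\ge1$. In the notation of Lemma 5, we have $m<\binom qs$ and $r(sm+1)\le r^2(m+1)\le d$. Hence that lemma applies.

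For (c), let $s=\lceil\log(d+1)\rceil$. We may assume that $r>32s$. Take $b=\lceil4d/r\rceil$. Since $r\le2d$, we have $b+1\le 8d/r$. Therefore
$$m=d-4s(b+1)\ge d\Big(1-\frac{32s}r\Big)>0,\qquad 4s+\frac mb\le\frac r8+\frac r4<\frac r2 .$$

Take two copies of the class in Lemma 6. Embed the first by $\varphi$. Embed the second by $-\varphi$, with inequalities $-x_f\le\theta_f$. The inequalities for either copy hold at every point of the other. Any pair of targets, one for each copy, is thus realized by a single member of $B_{d,r}$. Running the adversary of Lemma 3 separately on the two copies forces $2m$ mistakes. ∎

## 5 Learnability Gaps and Further Examples

### 5.1 $VC$ vs. $M_{sd}$

Theorem 1 locates the transition to a nearly linear mistake-bound at $r=(1+o(1))\log d$.

**Corollary 7.** *Fix $\alpha>0$ and let $r=\lfloor\alpha\log d\rfloor$. As $d\to\infty$,*
$$M_{sd}(B_{d,r})=d^{\min\{\alpha,1\}+o(1)},\qquad\text{while}\qquad VC(B_{d,r})=O_\alpha(\log^2d).$$
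*Moreover, $M_{sd}(B_{d,r})\ge(2-64/\alpha-o(1))d$. If instead $r/\log d\to\infty$, then $M_{sd}(B_{d,r})=(2-o(1))d$.*

*Proof.* The upper bounds are $2d$ and Theorem 1(a). The lower bound on the exponent follows from part (b) and $\binom{r-1}{\lfloor(r-1)/2\rfloor}\ge2^{r-1}/r$. The other lower bounds follow from part (c). ∎

For $d\ge r^22^r$, parts (a) and (b) still differ by a factor $O(r^{3/2}\log d)$. We do not know whether the exponential term must multiply $\log d$.

**Open Problem 1.** Is $M_{sd}(B_{d,r})\le r^{O(1)}(2^r+\log d)$?

### 5.2 Boolean Functions of Stumps

For $g:\{0,1\}^r\to\{0,1\}$, let $H_{g,d}$ be the class of functions $g(\psi_1,\dots,\psi_r)$, where the $\psi_j$ are stumps on $\mathbb R^d$. We call $g$ a *decision list* if it can be computed by testing literals on distinct variables in a fixed order. The output is a bit attached to the first true literal, or a default bit if none is true.

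**Theorem 8.** *Let $g:\{0,1\}^r\to\{0,1\}$ be non-constant.*

- *(a) If $g$ is a conjunction or a disjunction of literals, then $M_{sd}(H_{g,d})=\Theta_g(\log d)$ as $d\to\infty$.*
- *(b) If $g$ is any other decision list, then $\lfloor d/3\rfloor-1\le M_{sd}(H_{g,d})\le2rd$ for all $d\ge9$.*
- *(c) If $g$ is not a decision list, then $M_{sd}(H_{g,d})=\infty$ for all $d\ge r$.*

*Proof.* On a finite set, stumps include the constants and are closed under negation. Hence negating inputs or the output of $g$ preserves $M_{sd}(H_{g,d})$, and fixing inputs cannot increase it.

**(a)** The upper bound follows from Lemma 4. For the lower bound, single stumps shatter $\lfloor\log d\rfloor$ points: use one coordinate for each subset of the points.

**(b)** On the given point set, the target is a list of stumps $\psi_1,\dots,\psi_n$, with $n\le r$, known output bits $y_1,\dots,y_n$, and a known default bit.

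The learner works in $n$ stages. Before stage $j$, the stumps $\psi_1,\dots,\psi_{j-1}$ vanish on all unlabelled points. In stage $j$ the learner takes each signed coordinate $f$ in turn. It selects unlabelled points in increasing order of $x_f$, predicting $y_j$, until it makes a mistake or runs out of points. When $f$ is the coordinate of $\psi_j$, a mistake shows that $\psi_j$ vanishes at the current point, and hence at all remaining points. After stage $n$ the default bit is always correct. The total is at most $2rd$ mistakes.

For the lower bound, consider the restrictions of $g$ that are not constants, conjunctions or disjunctions. Choose one, $g'$, with the fewest variables. It is a decision list, so up to negations $g'=z_1\wedge g''$. By minimality, $g''$ is a constant, a conjunction or a disjunction. By the choice of $g'$, it must be a disjunction of at least two literals. Fixing further inputs gives $z_1\wedge(z_2\vee z_3)$, up to negations. Now apply Example 1 with $k=\lfloor d/3\rfloor$, and Lemma 3.

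**(c)** If every non-constant restriction of $g$ could be made constant by fixing one more input, then $g$ would be a decision list by induction. So some non-constant restriction $g':\{0,1\}^n\to\{0,1\}$ cannot be made constant in this way. This means that all the numbers
$$N_{y,i,e}=|\{z:\ g'(z)=y,\ z_i=e\}|,\qquad y,e\in\{0,1\},\ i\in[n],$$
are positive. Define $\xi(z)\in\mathbb R^n$ by
$$\xi(z)_i=\frac{2z_i-1}{N_{g'(z),i,z_i}}.$$

For each $y$, the vectors $\xi(z)$ with $g'(z)=y$ sum to zero. List them in any order, and let $\Gamma_y$ be the set of partial sums. These sums trace a closed polygon. Hence from every point of $\Gamma_y$, adding one of the listed vectors leads to another point of $\Gamma_y$.

Let $\Sigma=\Gamma_0+\Gamma_1$. For every $\sigma\in\Sigma$ and every $y$, there is then a $z$ with $g'(z)=y$ and $\sigma+\xi(z)\in\Sigma$.

Order $\Sigma$ by its $i$th coordinate, breaking ties arbitrarily. Extend this lexicographically to an order $\preceq_i$ on $X=\Sigma^m$, and define
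$$h_w(v)=g'\big(\mathbf 1[v\preceq_1w],\dots,\mathbf 1[v\preceq_nw]\big).$$
With each point as its own address, (L1) holds. If $\Delta(v,w)=t$ and $w_t=v_t+\xi(z)$, then $h_w(v)=g'(z)$, which gives (L2). Using the $n$ rank functions as coordinates, we see that $H_{g,d}$ contains this layered class. Since $m$ is arbitrary, Lemma 3 gives $M_{sd}(H_{g,d})=\infty$. ∎

### 5.3 Unions of Rectangles

**Corollary 9.** *The class of unions of at most $k$ axis-aligned rectangles in $\mathbb R^d$ has finite $SDdim$ if and only if $k=1$ or $d=1$.*

*Proof.* In these two cases Devulapalli and Hanneke (2024) give the values $2d$ and $2k$. Suppose that $k,d\ge2$. The function $z_1\oplus z_2$ is not a decision list. On a finite set,
$$\psi_1\oplus\psi_2=(\psi_1\wedge\neg\psi_2)\vee(\neg\psi_1\wedge\psi_2)$$
agrees with a union of two rectangles. Theorem 8(c) therefore applies. ∎

## References

S. Ben-David and N. Eiron. Self-directed learning and its relation to the VC-dimension and to teacher-directed learning. *Machine Learning*, 33, 1998.

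S. Ben-David, N. Eiron, and E. Kushilevitz. On self-directed learning. In *COLT*, 1995.

T. Devale, R. Phillips, and A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.

P. Devulapalli and S. Hanneke. The dimension of self-directed learning. In *ALT*, 2024. arXiv:2402.13400.

I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Self-directed linear classification. In *COLT*, 2023. arXiv:2308.03142.

S. A. Goldman and R. H. Sloan. The power of self-directed learning. *Machine Learning*, 14, 1994.

C. Kuhlmann. On teaching and learning intersection-closed concept classes. In *EuroCOLT*, 1999.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

K. Nakamura. The vetoers in a simple game with ordinal preferences. *International Journal of Game Theory*, 8, 1979.
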